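# Consensus on Marginal Densities over Asymmetric Networks: The Role of Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which communication weights can be used by agents that estimate overlapping sets of variables and pool only their shared marginals. When all agents hold all variables, any strongly connected weights will do. We show that the marginal pooling rule of Paritosh, Atanasov and Martínez reaches agreement from all priors, and learns all locally identifiable Gaussian models, if and only if the mean weight matrix satisfies detailed balance. For constant two-way weights on any graph other than a ring, an arbitrarily small imbalance can make the estimates diverge exponentially while the reported variances vanish. With finitely many hypotheses, it can make agents certain of a false one, although each would learn the truth alone. Rings are an exception: under a mild bound on the weights, they learn every locally identifiable finite model without balance. Finally, we give a token protocol that restores balance on lossy links.

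## 1 Introduction

Links in a sensor network are seldom equally reliable in both directions. Transmit power, interference and packet loss vary between nodes, so weights designed to be symmetric become asymmetric in operation. This is usually harmless for consensus estimation. It changes the influence of each agent, but the network still agrees and learns.

Marginal pooling [1], [2] saves storage by letting each agent keep a density over its own variables only. We ask whether it retains this tolerance to asymmetry. It does not, and we identify the weights that it can use.

*Literature review:* Non-Bayesian learning alternates opinion pooling with local Bayesian updates [3]. When all agents estimate the same variables, geometric pooling learns over strongly connected digraphs [4] and time-varying networks [5], [6]. Asymptotic normality is established in [7]. Marginal pooling was introduced for localization in [2] and extended to arbitrary variable sets in [1]. The analysis in [1] takes the weights constant and symmetric, and its learning theorem is conditional on a contraction conjecture. Our sufficiency proofs for balanced weights adapt its cancellation of divergence terms across links, and do not use the conjecture. We know of no earlier analysis of this rule with asymmetric weights.

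Bordignon et al. [8] show that sharing the belief in a single hypothesis can cause mislearning. There, a receiver fills in the missing beliefs uniformly, and imbalance is not the cause. The closest instability result is in formation control. Sun et al. [9] exhibit digraphs with one-way links on which consensus with projection-valued weights is unstable. Sufficient conditions for directed matrix-weighted networks appear in [10], and the sensitivity of formations to small mismatches between neighbors is shown in [11]. We classify the admissible weights for a nonlinear iteration on densities, including weights arbitrarily close to symmetric ones.

*Statement of Contributions:* (i) For constant or i.i.d. random weights, we prove that detailed balance of the mean weights is necessary and sufficient for agreement, and for learning Gaussian models. (ii) For all unbalanced two-way weights on a graph other than a ring, we construct a model whose estimates diverge exponentially. (iii) We prove that finite models are all learned exactly when the weights are balanced or the graph is a ring, assuming that the two weights on each link sum to less than one. (iv) We give a modification that tolerates any loss pattern with bounded outages.

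Section 2 poses the problem and Section 3 collects preliminaries. Sections 4 and 5 treat continuous and finite variables, and Section 6 presents the modification.

## 2 Problem Formulation: Marginal pooling with general weights

Agent $i\in\{1,\dots,n\}$ holds a density $p_{i,t}$ over a finite set of variables $\mathcal X_i$ with true value $\mathcal X_i^\star$. The variables are all real or all finite-valued, and densities refer to Lebesgue or counting measure. Let $p_{ij,t}$ be the marginal of $p_{i,t}$ on $\mathcal X_i\cap\mathcal X_j$, taken to be $1$ if this set is empty. The algorithm of [1] has a mixing step and a likelihood step:

$$v_{i,t}=\frac1{Z_{i,t}}\prod_j\tilde p_{ji,t}^{\,A_{ij,t}},\qquad \tilde p_{ji,t}=p_{i,t}\,\frac{p_{ji,t}}{p_{ij,t}},\tag{1}$$

$$p_{i,t+1}\propto q_i(z_{i,t+1}\mid\mathcal X_i)^{\alpha_{t+1}}\,v_{i,t}.\tag{2}$$

Here $Z_{i,t}$ normalizes $v_{i,t}$. We take $\alpha_t=t^{-\beta}$ for a fixed $\beta\in[0,1)$, which includes Bayes' rule ($\beta=0$) and Robbins–Monro steps ($\beta>1/2$). **Pure mixing** means $\alpha_t=0$ for $t\ge1$. In both cases, set $\alpha_0=1$ and $\tau_t=\sum_{u=0}^t\alpha_u$.

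**Assumption 1 (Data and priors).** The observations $z_{i,t}\sim q_i(\cdot\mid\mathcal X_i^\star)$ are independent across agents and time. The priors $p_{i,0}$ are strictly positive.

**Assumption 2 (Weights).** The matrices $A_t$ are i.i.d., independent of the data, and row stochastic with positive diagonal. Their mean $A$ is irreducible.

The graph $\mathcal G$ links distinct agents with $A_{ij}+A_{ji}>0$. It is a **ring** if it consists of a single cycle. The weights are **two-way** if both $A_{ij}$ and $A_{ji}$ are positive on every link.

**Assumption 3 (Shared variables).** The agents holding any one variable induce a connected subgraph of $\mathcal G$.

To isolate the effect of the weights, we consider models that every agent could learn without communicating.

- A **Gaussian model** has Gaussian priors and linear Gaussian observations with Fisher information $J_i\succ0$ at each agent.
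- A **finite model** has finite-valued variables and bounded log-likelihood ratios. Every hypothesis $h\ne\mathcal X_i^\star$ satisfies $K_i(h):=\mathrm{KL}[q_i(\cdot\mid\mathcal X_i^\star),q_i(\cdot\mid h)]>0$.

The network **agrees** if, under pure mixing, $\|p_{ij,t}-p_{ji,t}\|_{TV}\to0$ almost surely (a.s.) on every link. It **learns** a model if the mass that each $p_{i,t}$ gives to any neighborhood of $\mathcal X_i^\star$ tends to one in probability.

**Problem 1 (Admissible weights).** Characterize the weights under which the network agrees and learns for every assignment of variables, every prior and every model.

## 3 Reversible weights and convergent sequences

Let $\pi$ be the stationary distribution of $A$, and define the flux $F_{ij}=\pi_iA_{ij}-\pi_jA_{ji}$. The matrix $A$ satisfies **detailed balance**, or is **reversible**, if $F=0$. Along a cycle of agents $1,\dots,m$, with indices modulo $m$, write $a_k=A_{k,k+1}$ and $b_k=A_{k,k-1}$. The first claim below is part of Kolmogorov's criterion [12].

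**Lemma 1.** *If $A$ is not reversible, then, after relabeling, $\mathcal G$ has a cycle $1,\dots,m$ with $m\ge3$ and*
$$\textstyle\prod_k a_k>\prod_k b_k.\tag{3}$$
*If the weights are also two-way and $\mathcal G$ is not a ring, the cycle can be chosen so that agent $1$ has a neighbor $o$ outside it.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Robbins–Siegmund [13]).** *Let $V_t,U_t,\epsilon_t\ge0$ be adapted to a filtration $\mathcal Z_t$, with $\mathbb E[V_{t+1}\mid\mathcal Z_t]\le V_t-U_t+\epsilon_t$ and $\sum_t\epsilon_t<\infty$ a.s. Then, a.s., $V_t$ has a finite limit and $\sum_tU_t<\infty$.*

Below, $\mathcal Z_t$ is generated by the data up to time $t$ and the weights up to time $t-1$.

## 4 Estimation of Continuous Variables

Our **analysis strategy** first shows that mixing is dissipative when the flux vanishes. We then use an unbalanced cycle to drain precision, and a cycle with one outside neighbor to amplify errors. The proofs are in **Appendix A**.

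### 4.1 Analysis of reversible weights

The following identity is the computation of [1] before symmetry is invoked, supplemented with two bounds.

**Proposition 3.** *Let $\bar p$ be a joint density whose marginals satisfy $\mathrm{KL}[\bar p_i,p_{i,t}]<\infty$ for all $i$. Put $D_{ij}=\mathrm{KL}[\bar p_{ij},p_{ij,t}]$ and $d_{ij}=\|p_{ij,t}-p_{ji,t}\|_{TV}$. Then*
$$\mathrm{KL}[\bar p_i,v_{i,t}]=\mathrm{KL}[\bar p_i,p_{i,t}]+\sum_jA_{ij,t}(D_{ji}-D_{ij})+\log Z_{i,t},\tag{4}$$
$$-\log Z_{i,t}\ge\sum_jA_{ii,t}A_{ij,t}\,d_{ij}^2,\qquad \|v_{i,t}-p_{i,t}\|_{TV}\le2\sum_{j:A_{ij,t}>0}d_{ij}.\tag{5}$$

After averaging over the weights and over $i\sim\pi$, the middle term of (4) becomes $-\sum_{i,j}F_{ij}D_{ij}$. Detailed balance removes it.

**Proposition 4.** *If $A$ is reversible, the network agrees from all priors and learns every Gaussian model.*

### 4.2 Loss of precision around an unbalanced cycle

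Suppose that each agent on a cycle believes its second variable to be a multiple of its first. Precision passed through the agent is then scaled down in one direction and up in the other. A net flux in the first direction removes precision at a geometric rate, which new data cannot overcome.

**Proposition 5.** *Suppose that $A$ is not reversible, and let $\varepsilon>0$. There are a Gaussian model with at most two scalar variables per agent, a variable $x$ of agent $1$, and constants $c,C>0$ with the following property. With probability at least $1-\varepsilon$, with data or under pure mixing, for all $t$,*
$$\max_{\{i,j\}\in\mathcal G}\|p_{ij,t}-p_{ji,t}\|_{TV}\ge c,\qquad\sum_{u=0}^t\frac1{\operatorname{Var}_{p_{1,u}}(x)}\le C\tau_t.$$

These two propositions solve Problem 1 for continuous variables.

**Theorem 6.** *Under Assumptions 1–3, the following are equivalent:*

1. *$A$ is reversible.*
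2. *The network agrees from all priors.*
3. *The network agrees from all Gaussian priors.*
4. *The network learns every Gaussian model.*

Thus all weights on a tree are admissible, as are equal-neighbor weights on an undirected graph. Double stochasticity is not sufficient. Starting from a symmetric matrix, add a small number to the forward weights of a cycle and subtract it from the backward weights. The result is doubly stochastic and violates detailed balance. Sinkhorn normalization, suggested in [1], cannot remove an imbalance, because diagonal scaling preserves (3).

### 4.3 Exponential divergence of the estimates

In Proposition 5, the large variances reveal the failure. One additional agent allows a failure with vanishing variances.

**Theorem 7.** *Let the weights be constant, two-way and not reversible, and suppose that $\mathcal G$ is not a ring. There is a Gaussian model with at most three scalar variables per agent, whose priors are the marginals of one density $\mathcal N(\mathcal X^\star,\Sigma)$, such that $p_{i,t}=\mathcal N(\mu_{i,t},\Sigma_i/\tau_t)$ and*
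$$\liminf_{t\to\infty}\frac1t\log\max_i\|\mu_{i,t}-\mathcal X_i^\star\|>0\quad\text{a.s.}$$
*Here $\Sigma_i$ is the block of $\Sigma$ on $\mathcal X_i$.*

### Unequal Packet Loss: An Example

Three agents give weight $1/3$ to each message that arrives and keep the remaining weight. Messages arrive independently, with probability $0.9$ in one direction around the triangle and $0.6$ in the other. Hence $a_k=0.3$ and $b_k=0.2$.

Let agent $k$ start from the belief that $x_{k-1}\sim\mathcal N(0,\delta^{-2})$ and $x_k\mid x_{k-1}\sim\mathcal N(gx_{k-1},1)$, with $g^4=2/3$. The matrix $B(g)$ in Appendix A then has spectral radius $0.5+2\sqrt{0.06}<0.99$. For small $\delta$, with high probability, pure mixing never produces agreement and the variances eventually exceed $1.01^t$. If both directions have the same delivery probability, however small, the agents agree a.s.

## 5 Estimation over Finite Hypothesis Sets

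The preceding counterexamples use unbounded variables. We now show that mislearning also occurs with finitely many hypotheses and binary observations, although the classification changes. The proofs are in **Appendix B**.

### 5.1 Almost sure learning

Define $V(p)=-\sum_i\pi_i\log p_i(\mathcal X_i^\star)$. Learning follows if the flux adds only a summable amount to $V$.

**Lemma 8.** *In a finite model, suppose that*
$$\mathbb E\Big[V(v_t)-\sum_i\pi_i\log Z_{i,t}\,\Big|\,\mathcal Z_t\Big]\le V(p_t)+\epsilon_t\tag{6}$$
*for an adapted, nonnegative, a.s. summable sequence $\epsilon_t$. Then $p_{i,t}(\mathcal X_i^\star)\to1$ a.s. for every $i$.*

For reversible $A$, including random weights, (4) with $\bar p$ concentrated at the truth gives (6) with $\epsilon_t=0$. On an unbalanced ring the flux term remains, and we control it by a maximum principle.

**Proposition 9.** *Let $\mathcal G$ be a ring with constant two-way weights satisfying $A_{ij}+A_{ji}<1$ on each link. Then every finite model satisfies the hypothesis of Lemma 8.*

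### 5.2 Convergence to a false hypothesis

On other graphs, we wind a chain of false hypotheses many times around an unbalanced cycle. The chain dominates the marginals through which the truth is communicated, so evidence against the chain is also charged to the truth. An outside neighbor slows the decay of the chain, and the truth never overtakes it.

**Proposition 10.** *Under the hypotheses of Theorem 7, for every $\varepsilon>0$ there is a finite model with binary observations and positive priors for which the following holds with probability at least $1-\varepsilon$. The belief of every agent on some cycle converges to a point mass at a false hypothesis.*

Combining these results gives the finite classification. Its bound on the weights holds whenever every $A_{ii}>1/2$, and is used only for unbalanced rings.

**Theorem 11.** *Let the weights be constant and two-way, with $A_{ij}+A_{ji}<1$ on each link. The network learns every finite model if and only if $A$ is reversible or $\mathcal G$ is a ring. In these cases, learning is almost sure.*

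## 6 Restoring Balance on Unreliable Links

Balance can be enforced without knowing the loss rates. Give each two-way link one **token**, consisting of a counter and a positive density $u_{ij}$ on the shared variables. On receiving a new token, agent $i$ proceeds as follows.

1. Compute the density $w\propto\sqrt{u_{ij}\,p_{ij}}$.
2. Replace $p_i$ by $p_iw/p_{ij}$ and $u_{ij}$ by $w$, and increment the counter.
3. Send the token to $j$ in every round until a higher counter returns. Ignore duplicates.

The last step is standard sequence-number retransmission [14]. These operations replace (1), with each token processed at most once per round.

**Proposition 12.** *Fix any loss pattern under which every token is processed at least once in every $t_0$ consecutive rounds. Then the network agrees from all priors and learns every finite model a.s.*

*Proof.* See Appendix C. ∎

## 7 Conclusion

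Marginal pooling depends on detailed balance, a property of the weights that full-state pooling does not need. Without it, communication can prevent agents from learning what each could learn alone. Rings are exempt for finite models but not for Gaussian ones. Theorem 11 does not settle one-way links, unbalanced random weights, or unbalanced rings with some $A_{ij}+A_{ji}\ge1$. Our counterexamples apply also to the larger class of collectively identifiable models, but our positive results on learning assume local identifiability.

## References

[1] P. Paritosh, N. Atanasov, and S. Martínez, "Distributed Bayesian estimation in sensor networks: Consensus on marginal densities," arXiv:2312.01227.

[2] P. Paritosh, N. Atanasov, and S. Martínez, "Marginal density averaging for distributed node localization from local edge measurements," *IEEE Conf. Decision and Control*, 2020.

[3] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, 2012.

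[4] A. Lalitha, T. Javidi, and A. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, 2018.

[5] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, 2017.

[6] P. Paritosh, N. Atanasov, and S. Martínez, "Distributed Bayesian estimation of continuous variables over time-varying directed networks," *IEEE Control Syst. Lett.*, 2022.

[7] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214.

[8] V. Bordignon, V. Matta, and A. H. Sayed, "Partial information sharing over social learning networks," arXiv:2006.13659.

[9] Z. Sun, S. Zhao, and D. Zelazo, "Characterizing bearing equivalence in directed graphs," arXiv:2303.05576.

[10] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang, "Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus," arXiv:2602.11822.

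[11] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, 2016.

[12] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[14] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Commun. ACM*, 1969.

[15] J. M. Aldaz, "Self-improvement of the inequality between arithmetic and geometric means," *J. Math. Inequal.*, 2009.

[16] J. L. Lebowitz and H. Spohn, "A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics," *J. Stat. Phys.*, 1999.

[17] T. Werner, "Marginal consistency: Upper-bounding partition functions over commutative semirings," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2015.

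[18] Y. Weiss, "Correctness of local probability propagation in graphical models with loops," *Neural Comput.*, 2000.

## Appendix A: Analysis for continuous variables

Throughout the appendices, $C$ denotes a constant independent of time that may change between lines. In each counterexample, any agent not mentioned holds one private variable and has no effect on the others.

*Proof of Lemma 1.* The flux is antisymmetric and nonzero, and $\sum_jF_{ij}=0$. Following links of positive flux therefore closes a cycle of length at least three. Multiplying the inequalities $\pi_ka_k>\pi_{k+1}b_{k+1}$ gives (3).

For two-way weights, take a shortest cycle satisfying (3). A chord would split it into two shorter cycles whose ratios $\prod a_k/\prod b_k$ multiply to the original ratio, so one of them would satisfy (3). Hence there is no chord. If $\mathcal G$ is not a ring, the cycle omits an agent, and connectivity supplies $o$. ∎

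*Proof of Proposition 3.* The chain rule gives $\mathrm{KL}[\bar p_i,\tilde p_{ji}]=\mathrm{KL}[\bar p_i,p_i]-D_{ij}+D_{ji}$. Taking logarithms in (1) then gives (4).

As in [15], apply the arithmetic–geometric mean inequality to square roots:
$$1-Z_{i,t}\ge\int\Big[\sum_jA_{ij,t}\tilde p_{ji}-\Big(\sum_jA_{ij,t}\sqrt{\tilde p_{ji}}\Big)^2\Big]=\sum_{j<l}A_{ij,t}A_{il,t}\int\big(\sqrt{\tilde p_{ji}}-\sqrt{\tilde p_{li}}\big)^2.$$
Keep the pairs containing $i$. Since $\tilde p_{ii}=p_i$, their integrals equal $\int(\sqrt{p_{ij}}-\sqrt{p_{ji}})^2\ge d_{ij}^2$. The first bound follows from $-\log Z\ge1-Z$.

A geometric mean lies between the smallest and largest of its arguments. Thus $\|Z_iv_i-p_i\|_1\le\sum_j\|\tilde p_{ji}-p_i\|_1=2\sum_jd_{ij}$, with sums over positive weights. Normalizing at most doubles this distance. ∎

*Proof of Proposition 4.* **Agreement.** Let $\bar p$ be uniform on a bounded set of positive measure where all priors are bounded away from zero. The initial divergences are finite. Multiply (4) by $\pi_i$, take expectations, and sum over agents and time. Since $F=0$, (5) gives $\sum_t\mathbb E\,d_{ij,t}^2<\infty$ whenever $\mathbb E[A_{ii,t}A_{ij,t}]>0$. This covers every link.

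**Learning.** Take $\mathcal X^\star=0$. For a Gaussian $p$ with precision $\Omega$ and information vector $\nu=\Omega\mu$, define
$$\phi_\tau(p)=\operatorname{tr}(\Omega/\tau)-\log\det(\Omega/\tau),\qquad\psi(p)=\nu^\top\Omega^{-1}\nu.$$
Both functionals satisfy $\Phi(\tilde p_{ji})=\Phi(p_i)-\Phi(p_{ij})+\Phi(p_{ji})$. Indeed, the trace is linear, while $\log\det\Omega$ and $\psi(p)=2\log(\max p/p(0))$ split into a conditional and a marginal term.

Both are also convex in $(\Omega,\nu)$, and (1) averages these parameters. Hence, as $F=0$, mixing does not increase $\mathbb E\sum_i\pi_i\Phi(p_i)$.

Step (2) adds $\alpha_{t+1}J_i$ to $\Omega$, and $\alpha_{t+1}$ times an independent $\mathcal N(0,J_i)$ vector to $\nu$. By convexity,
$$\phi_{\tau_{t+1}}(p_{i,t+1})\le\frac{\tau_t}{\tau_{t+1}}\phi_{\tau_t}(v_{i,t})+\frac{\alpha_{t+1}}{\tau_{t+1}}(\operatorname{tr}J_i-\log\det J_i).$$
So $\mathbb E\phi_{\tau_t}(p_{i,t})$ is bounded, and $\tau_t\Omega_{i,t}^{-1}$ is bounded in probability. Moreover,
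$$\mathbb E\psi(p_{i,t+1})\le\mathbb E\psi(v_{i,t})+\alpha_{t+1}\,\mathbb E\operatorname{tr}\big(\Omega_{i,t+1}^{-1}\alpha_{t+1}J_i\big).$$
The trace is at most the dimension and tends to zero in probability. Therefore $\mathbb E\psi(p_{i,t})=o(\tau_t)$. Both the covariance and $\|\mu_{i,t}\|^2\le\|\Omega_{i,t}^{-1}\|\psi(p_{i,t})$ tend to zero in probability. ∎

*Proof of Proposition 5.* **Choice of gain.** Take a cycle satisfying (3). Let $B(g)$ be the $m\times m$ matrix with nonzero entries
$$B_{kk}=1-a_k-b_k,\qquad B_{k,k+1}=g^2a_k,\qquad B_{k,k-1}=g^{-2}b_k.$$
Such tilted matrices are familiar from the study of currents in Markov chains [16]. In the expansion of $\det(I-B(g))$, only the two full cycles depend on $g$, and the determinant vanishes at $g=1$. Thus
$$\det(I-B(g))=(1-g^{2m})\Big(\prod a_k-g^{-2m}\prod b_k\Big),$$
which is positive for $g$ slightly below one. The matrix $B(1)$ is primitive and stochastic. For $g$ near one, all eigenvalues except the Perron root therefore lie inside the unit disc, and they contribute a positive factor to the determinant. Hence we can fix $g<1$ such that $B(g)$ has spectral radius below one.

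**The model.** Agent $k$ holds $(x_{k-1},x_k)$. Its prior precision and Fisher information both equal
$$J=\begin{pmatrix}g^2+\delta^2&-g\\-g&1\end{pmatrix}\succ0.$$
Let $\Omega_k$ be its current precision, and let $P_k,Q_k$ be the marginal precisions of its first and second variables. Then $Q_k=P_k(\Omega_k)_{22}/(\Omega_k)_{11}$. Also, $P_k=\min_\gamma(1,\gamma)\Omega_k(1,\gamma)^\top$, attained at $\gamma_k=-(\Omega_k)_{12}/(\Omega_k)_{22}$. One round gives
$$\Omega_{k,t+1}=\Omega_{k,t}+\operatorname{diag}\big(b_{k,t}(Q_{k-1}-P_k),\ a_{k,t}(P_{k+1}-Q_k)\big)+\alpha_{t+1}J.\tag{7}$$
Evaluating this quadratic form at $(1,\gamma_k)$ yields
$$P_{k,t+1}\le P_k+b_{k,t}(Q_{k-1}-P_k)+a_{k,t}\gamma_k^2(P_{k+1}-Q_k)+\alpha_{t+1}\big(\delta^2+(\gamma_k-g)^2\big).$$

**Induction.** The constants in this step do not depend on small $\delta$. Suppose that
$$\|\Omega_{k,u}/\tau_u-J\|\le\delta\quad\text{for all }k\text{ and }u\le t.\tag{8}$$
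Then $\gamma_k=g+O(\delta)$ and $Q_k=(g^{-2}+O(\delta))P_k$ at these times. For $\delta\le\delta_0$, we obtain the entrywise bound
$$P_{u+1}\le G_uP_u+C\delta^2\alpha_{u+1}\mathbf 1,\qquad G_u=B_u(g)+C\delta_0\mathbf 1\mathbf 1^\top,\qquad P_0=\delta^2\mathbf 1,$$
where $B_u(g)$ is built from $A_u$. Fix $\delta_0$ so that $\mathbb EG_u$ has spectral radius below one.

The variables $Y_u=\sum_{s\ge u}\mathbf 1^\top G_{s-1}\cdots G_u\mathbf 1$ are stationary and integrable. By the ergodic theorem, $Y^*=\sup_t(t+1)^{-1}\sum_{u\le t}Y_u$ is a.s. finite. Since $\alpha_u$ is nonincreasing, summation by parts gives
$$\sum_{u\le t}\|P_u\|_1\le C\delta^2\sum_{u\le t}\alpha_uY_u\le C\delta^2Y^*\tau_t.\tag{9}$$
Summing (7) now gives $\|\Omega_{k,t+1}-\tau_{t+1}J\|\le C\delta^2Y^*\tau_t$. On the event $C\delta Y^*\le1$, the bounds (8) and (9) therefore hold for all $t$. This event has probability at least $1-\varepsilon$ for small $\delta$.

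**Conclusion.** Inequality (9) is the variance bound. By (8), $\prod_kQ_k/P_{k+1}=g^{-2m}+O(\delta)$. At every time, some link thus has two Gaussian marginals whose variance ratio is bounded away from one. Their total variation distance is bounded below, whatever their means. ∎

*Proof of Theorem 6.* Proposition 4 shows that statement 1 implies the others. If $A$ is not reversible, Proposition 5 contradicts statements 2 and 3. Statement 4 would make $1/\operatorname{Var}_{p_{1,t}}(x)$ tend to infinity in probability. Its truncation at $2C$ would then have time averages converging to $2C$ in $L^1$. This contradicts Proposition 5, since $\tau_t\le t+1$. ∎

*Proof of Theorem 7.* Take the cycle and neighbor $o$ from Lemma 1, and put $c=A_{1o}$ and $c'=A_{o1}$. Agent $k$ holds $(x_{k-1},x_k)$, agent $1$ also holds $x_o$, and agent $o$ holds only $x_o$. Take $\mathcal X^\star=0$, a correlation matrix $\Sigma\succ0$, and observations $z_i\sim\mathcal N(\mathcal X_i,\Sigma_i)$.

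Mixing preserves covariances that agree on shared variables, so the covariances are $\Sigma_i/\tau_t$. Define the disagreements $y_k=(\mu_{k+1}-\mu_k)(x_k)$ and $y_o=(\mu_o-\mu_1)(x_o)$. By Gaussian conditioning, mixing moves agent $k$'s mean of $x_e$ by
$$\Delta_k(e)=a_k\Sigma_{ek}y_k-b_k\Sigma_{e,k-1}y_{k-1}+\mathbf 1_{k=1}\,c\,\Sigma_{eo}y_o.$$
It therefore maps $y$ to $(I-M)y$, where
$$(My)_k=\Delta_k(k)-\Delta_{k+1}(k),\qquad(My)_o=\Delta_1(o)+c'y_o.$$

We claim that $\det M<0$ for some $\Sigma$. Consider first the singular correlation matrices $\Sigma_{ef}=\cos(\vartheta_e-\vartheta_f)$, where $\vartheta_1=s$, $\vartheta_o=\pi/4$, and all other angles are zero.

At $s=0$ we have $\Delta_k(k)=\Delta_k(k-1)$, so $w=(1,\dots,1,0)$ is a left null vector of $M$. Suppose that $My=0$ and $y_o=0$. The last row gives $a_1y_1=b_1y_m$. The other rows then give $a_ky_k=b_ky_{k-1}$ for every $k$, and (3) forces $y=0$. Hence the kernel is spanned by one vector $\bar y$, and $\bar y_o\ne0$.

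The adjugate of $M$ is thus a nonzero multiple of $\bar yw^\top$. Only $\Sigma_{1o}=\Sigma_{o1}$ varies to first order in $s$. By Jacobi's formula, the derivative of $\det M$ at zero is a nonzero multiple of
$$w^\top M'(0)\bar y=c\,\bar y_o/\sqrt2\ne0.$$
So $\det M<0$ for some $s$. This persists when $\Sigma$ is replaced by the positive definite matrix $(1-\delta)\Sigma+\delta I$, for small $\delta$.

Consequently, $M$ has a real eigenvalue $-\gamma<0$, with a left eigenvector $l$. Including the likelihood step,
$$\tau_{t+1}y_{t+1}=(I-M)\tau_ty_t+\alpha_{t+1}\zeta_{t+1},$$
where the differences of observations $\zeta_t$ are i.i.d. nondegenerate Gaussian vectors. Therefore $(1+\gamma)^{-t}\tau_t\,l^\top y_t$ converges a.s. to $\sum_{u\ge1}(1+\gamma)^{-u}\alpha_ul^\top\zeta_u$. This Gaussian variable is a.s. nonzero, and $\tau_t\le t+1$. ∎

## Appendix B: Analysis for finite hypothesis sets

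Write $\Lambda_{i,t}(h)=q_i(z_{i,t}\mid h)/q_i(z_{i,t}\mid\mathcal X_i^\star)$.

*Proof of Lemma 8.* The likelihood step adds $\sum_i\pi_i\log\sum_hv_i(h)\Lambda_i(h)^\alpha$ to $V$. Given $v$, its mean is at most $\sum_i\pi_i\sum_hv_i(h)(\mathbb E\Lambda_i(h)^\alpha-1)\le0$. For $\alpha\le1/2$ and false $h$, convexity in $\alpha$ gives
$$\mathbb E\Lambda_i(h)^\alpha\le1-2\alpha\big(1-\mathbb E\Lambda_i(h)^{1/2}\big)\le1-c\alpha$$
with $c>0$. By (5), (6) and Lemma 2, $V(p_t)$ converges a.s., the link disagreements vanish, and $\|v_{i,t}-p_{i,t}\|_{TV}\to0$. It remains to show that the limit of $V(p_t)$ is zero.

If $\beta>0$, Lemma 2 also gives $\sum_t\alpha_{t+1}\sum_i\mathbb E[1-v_{i,t}(\mathcal X_i^\star)\mid\mathcal Z_t]<\infty$. Since $\sum_t\alpha_t=\infty$, (5) implies $\liminf V(p_t)=0$.

If $\beta=0$, fix $N$. Bayes' rule is uniformly Lipschitz because the log-likelihood ratios are bounded. Hence $p_{i,t+N}$ differs by $o(1)$ from the posterior that agent $i$ would compute alone from $p_{i,t}$ and its next $N$ observations. Thus
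$$1-p_{i,t+N}(\mathcal X_i^\star)\le\frac{\max_{h\ne\mathcal X_i^\star}\prod_{u=t+1}^{t+N}\Lambda_{i,u}(h)}{p_{i,t}(\mathcal X_i^\star)}+o(1).$$
The denominator is a.s. bounded away from zero. The law of the numerator does not depend on $t$, and concentrates at zero as $N\to\infty$. So $V(p_t)\to0$ in probability. ∎

**Link potentials.** For the remaining two proofs we use the reparametrization familiar from marginal-consistency algorithms [17]. Put
$$\theta_{i,t}=\log p_{i,0}+\sum_{u=1}^t\alpha_u\log\Lambda_{i,u},$$
where $\log p_{i,0}$ may be shifted by any constant. The increments of $\theta_t$ are bounded, and $\theta_t/\tau_t\to-K$ a.s. by the strong law.

Orient the links. Given a function $\lambda_e$ of the shared variables of each link $e$, define
$$(W\lambda)_i=\sum_{e=(i,j)}A_{ij}\lambda_e-\sum_{e=(j,i)}A_{ij}\lambda_e.$$
Taking logarithms in (1) and (2) shows that $p_{i,t}\propto e^{f_{i,t}}$, where
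$$f_t=\theta_t+W\lambda_t,\qquad\lambda_{t+1}=\lambda_t+r_t,\qquad\lambda_0=0,$$
$$r_e(s)=\log\sum_{h\sim s}e^{f_j(h)}-\log\sum_{h\sim s}e^{f_i(h)}\quad\text{for }e=(i,j).\tag{10}$$
Here $h\sim s$ ranges over the agent's hypotheses in which the shared variables have value $s$.

*Proof of Proposition 9.* The reversible case is covered by (4), so assume (3). Shift the priors so that $\theta_k(\mathcal X_k^\star)=0$. Let link $k$ be $(k,k+1)$, and let $H$ bound the number of hypotheses per agent.

A hypothesis $h$ of agent $k$ has a value $h^-$ on link $k-1$ and a value $h^+$ on link $k$. Let $L_k(s)$ and $R_k(s)$ be the logarithms of the sums of $e^{f_k(h)}$ over $h^-=s$ and $h^+=s$, respectively. Then $r_k=L_{k+1}-R_k$.

There are numbers $w_k>0$ such that
$$a_kw_k-b_kw_{k-1}=1,\tag{11}$$
because, by (3), the maps $w\mapsto(1+b_kw)/a_k$ compose around the ring to a contraction of $[0,\infty)$.

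**Step 1: the residuals $r$ are bounded above.** Use convexity of log-sum-exp, with the tangent at time $t+1$ for $L_{k+1}$ and at time $t$ for $R_k$. This gives
$$r_{k,t+1}(s)\le(1-a_k-b_{k+1})r_{k,t}(s)+b_k\max r_{k-1,t}+a_{k+1}\sum_{h:\,h^-=s}p_{k+1,t+1}(h\mid s)\,r_{k+1,t}(h^+)+C.$$
For a pair $\xi=(k,s)$, put $\rho_t(\xi)=r_{k,t}(s)/w_k$, and let $\rho_t^*=\max_\xi\rho_t(\xi)$. In terms of $\rho$, the coefficients above are positive and, by (11), sum to one.

Let $h$ maximize $f_{k+1,t}$ subject to $h^-=s$, and define $\sigma_t(k,s)=(k+1,h^+)$. This $h$ has conditional probability at least $1/H$. Hence, for fixed $\eta\in(0,1)$ and $C_0$,
$$\rho_{t+1}(\xi)\le(1-\eta)\rho_t^*+\eta\min\{\rho_t(\xi),\rho_t(\sigma_{t+1}\xi)\}+C_0.\tag{12}$$
The same $h$ gives $r_k(s)\le R_{k+1}(h^+)-R_k(s)+\log H$. This telescopes around any cycle of $\sigma_t$, so every such cycle contains a pair with $\rho_t\le C$.

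Let $N$ be the number of pairs, and put $S=\max(\rho_t^*,0)+NC_0$. By (12), $\rho_u^*\le S$ for $t\le u\le t+N$. Let $U_{t+N}$ consist of one maximizer of $\rho_{t+N}$, and define $U_{u-1}=U_u\cup\sigma_u(U_u)$ backward in time. By (12), the numbers $d_u=\max_{\xi\in U_u}(S-\rho_u(\xi))\ge0$ satisfy $d_{u+1}\ge\eta d_u-C_0$.

The sets cannot grow strictly $N$ times. Some $U_u$ is therefore invariant under $\sigma_u$ and contains a cycle, so $d_u\ge S-C$. It follows that $d_{t+N}\ge\eta^NS-C$, and hence
$$\rho^*_{t+N}\le(1-\eta^N)\max(\rho_t^*,0)+C.$$
Thus $r\le C$ at all times.

**Step 2: the truth dominates its marginal on the forward link.** Fix a time large enough that $\theta_k(h)\le-c\tau_t$ for all false $h$, where $c>0$ is a constant. Put $g_k(h)=\lambda_k(h^+)-w_kf_k(h)$. By (11),
$$a_kg_k(h)=-\theta_k(h)+b_k\big[\lambda_{k-1}(h^-)-w_{k-1}f_k(h)\big].$$
Step 1 gives $R_{k-1}(h^-)\ge f_k(h)-C$. Agent $k-1$ therefore has a hypothesis $h'$ with $h'^+=h^-$ and $f_{k-1}(h')\ge f_k(h)-C$. Consequently,
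$$a_kg_k(h)\ge-\theta_k(h)+b_k\min g_{k-1}-C.$$
Take minima and go around the ring. Since $\theta\le0$, (3) yields $\min g_k\ge-C$. Substituting back gives $a_kg_k(h)\ge-\theta_k(h)-C$.

Let $s_k^\star$ be the true value on link $k$. As $\theta_k(\mathcal X_k^\star)=0$, (11) gives
$$\frac{g_k(\mathcal X_k^\star)}{b_kw_{k-1}w_k}=\frac{\lambda_{k-1}(s^\star_{k-1})}{w_{k-1}}-\frac{\lambda_k(s_k^\star)}{w_k}.$$
These numbers sum to zero and are bounded below, so they are also bounded above. For any false $h$ with $h^+=s_k^\star$, we conclude that
$$w_k\big(f_k(\mathcal X_k^\star)-f_k(h)\big)=g_k(h)-g_k(\mathcal X_k^\star)\ge c\tau_t-C.$$
Since $\tau_t\ge t^{1-\beta}$, the nonnegative sequence $R_k(s_k^\star)-f_k(\mathcal X_k^\star)$ is a.s. summable in time.

**Step 3: the flux term.** On a ring, $F_{k,k+1}$ has the same value $F_0$ for all $k$, and $F_0>0$ by (3). With $\bar p$ concentrated at the truth, the $\pi$-average of the middle term of (4) is
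$$F_0\sum_k\big[R_k(s_k^\star)-L_k(s_{k-1}^\star)\big]\le F_0\sum_k\big[R_k(s_k^\star)-f_k(\mathcal X_k^\star)\big].$$
Take the right side as $\epsilon_t$. ∎

*Proof of Proposition 10.* Use the agents, variable sets and weights $c,c'$ from the proof of Theorem 7. Orient the links as $(k,k+1)$ and $(1,o)$. The construction unwraps the cycle, a device known from belief propagation [18].

**Step 1: hypotheses.** Let $N$ be a large multiple of $m$. The variable $x_k$ takes the value $0$ and the values $s\in\{1,\dots,N\}$ with $s\equiv k\pmod m$. The variable $x_o$ has the same range as $x_1$. Agent $1$ lists its variables as $(x_m,x_1,x_o)$. We single out two families:

- the *zero* hypothesis of each agent;
- the *chain* hypotheses, namely $(s-1,s)$ at agent $k\ne1$ for $s\equiv k$, $(s-1,s,s)$ at agent $1$ and $(s)$ at agent $o$ for $s\equiv1$, and the endpoint $(N,0,0)$ at agent $1$.

For a link $e$ and a shared value $s$, each of the two agents has a *leader*. It is the zero hypothesis if $s=0$, and otherwise the agent's unique chain hypothesis with that value on $e$.

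The truth is $x_k^\star=N-m+k$ and $x_o^\star=0$. At agent $1$ it is $(N,N-m+1,0)$, which belongs to neither family.

**Step 2: a linear system.** Let $\partial f$ be the expression (10) with each sum replaced by the leader's term. Define
$$\hat f_t=\theta_t+W\hat\lambda_t,\qquad\hat\lambda_{t+1}=T\hat\lambda_t+\partial\theta_t,\qquad T=I+\partial W,\qquad\hat\lambda_0=0.$$
The operator $\partial$ takes differences across the edges of a graph whose vertices are the leaders and whose edges are the pairs $(e,s)$. This graph has two components. The zero hypotheses form one, and the chain hypotheses form a tree.

At a zero hypothesis, $W\lambda$ involves only the values $\lambda_e(0)$. Hence $T$ is block triangular. On each component $\Gamma$, its diagonal block satisfies $T_\Gamma\partial_\Gamma=\partial_\Gamma(I+W_\Gamma\partial_\Gamma)$. The matrix $I+W_\Gamma\partial_\Gamma$ averages over neighboring leaders with the weights $A_{ij}$. It is stochastic and irreducible, with positive diagonal.

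It follows that $T$ has spectral radius below one on the invariant subspace $\operatorname{range}\partial$. As $T-I$ maps into this subspace, the powers of $T$ are bounded. Since $\theta_t/\tau_t\to-K$ and $\tau_{t+1}/\tau_t\to1$, we have $\hat\lambda_t/\tau_t\to\ell$ a.s. Here $\ell$ is the unique vector in $\operatorname{range}\partial$ whose *drift* $D=W\ell-K$ satisfies $\partial D=0$. It depends linearly on $K$, and only on the values of $K$ at leaders.

**Step 3: likelihoods.** Define $\omega_0=0$ and
$$a_k\omega_s=1+b_k\omega_{s-1}+\mathbf 1_{k=1}\,c/c'\qquad(s\equiv k).$$
Provisionally, set $K_1(N,0,0)=1+b_1\omega_N$, and set $K=0$ at all other leaders and at the truth.

Consider $\ell_k(s)=-\omega_s$ and $\ell_o(s)=\mathbf 1_{s\ne0}/c'$. Substitution gives $D=0$ at every zero hypothesis and $D=-1$ at every chain hypothesis. This $\ell$ is supported on the tree, so it lies in $\operatorname{range}\partial$ and is the vector of Step 2. At agent $1$, the truth has drift
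$$-a_1\omega_{N-m+1}+b_1\omega_N=-1-c/c'+b_1(\omega_N-\omega_{N-m}).$$
By (3), $\omega_N$ converges along multiples of $m$. Fix $N$ large enough that this drift is below $-1$. Give all remaining hypotheses a value of $K$ large enough that their drifts are below $-1$ too.

In each sum in (10), the leader now has strictly the largest drift. At each agent, the zero hypothesis has strictly the largest drift. Add a small positive number to $K$ at all false hypotheses. By linearity, both properties persist, with some margin $\kappa>0$. The binary likelihoods
$$q_i(1\mid h)=\tfrac12\Big(1+\sqrt{1-e^{-2K_i(h)}}\Big)$$
have exactly the divergences $K_i(h)$, and so define a finite model.

**Step 4: the nonlinear iteration.** Choose priors with $\theta_0=RD$, where $R$ is a large number. Since $\partial D=0$, the sequence $\hat\lambda_t$ does not depend on $R$. Therefore
$$\hat f_t=(R+\tau_t)D+E_t,$$
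where $E_t=o(\tau_t)$ a.s. and $E_t$ does not depend on $R$. For large $R$, with probability at least $1-\varepsilon$, we have $\|E_t\|_\infty\le\kappa(R+\tau_t)/4$ for all $t$. Work on this event.

Suppose that $\|f_u-\hat f_u\|_\infty\le1$ for $u\le t$. At these times, each leader exceeds its competitors by at least $\kappa(R+\tau_u)/2-2$. Hence $\|r_u-\partial f_u\|_\infty\le Ce^{-\kappa(R+\tau_u)/2}$, with $C$ independent of $R$. Also,
$$\lambda_{u+1}-\hat\lambda_{u+1}=T(\lambda_u-\hat\lambda_u)+(r_u-\partial f_u).$$
Boundedness of the powers of $T$ gives
$$\|f_{t+1}-\hat f_{t+1}\|_\infty\le Ce^{-\kappa R/2}\sum_{u\ge0}e^{-\kappa\tau_u/2}\le1$$
for large $R$. By induction the bound holds for all time, so $f_t/\tau_t\to D$. Each agent on the cycle concentrates on its zero hypothesis, which is false. ∎

## Appendix C: Analysis of the token protocol

*Proof of Proposition 12.* Processing a token is the mixing step (1) between two parties, the agent and the token, with all weights equal to $1/2$. By Proposition 3, it lowers
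$$\tilde V=\sum_i\mathrm{KL}[\bar p_i,p_i]+\sum_{\{i,j\}\in\mathcal G}\mathrm{KL}[\bar p_{ij},u_{ij}]$$
by at least $\frac12\|p_{ij}-u_{ij}\|_{TV}^2$.

For pure mixing, choose $\bar p$ as in Proposition 4, with the initial tokens also bounded below on its support. The squared distances are then summable. By (5), the changes caused by individual operations tend to zero. After an operation, the token equals that agent's marginal, and the other agent processes it within $t_0$ rounds. The two marginals therefore approach each other.

For a finite model, concentrate $\bar p$ at the truth. As in Lemma 8, $\tilde V$ converges a.s. and the effect of token operations vanishes. The argument there shows that all agents' probabilities of the truth tend to one over $t_0+1$ consecutive rounds. For $\beta=0$ this holds in probability. For $\beta>0$ it holds along a subsequence, since the change in one round also vanishes. Each token equals a marginal held by an agent during the preceding $t_0$ rounds, so the token terms of $\tilde V$ tend to zero in the same sense. The limit of $\tilde V$ is therefore zero. ∎
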